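# Safer and Safer, and Back Again: How Intransitive Is Safety?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pease and Whitmeyer call one action *safer* than another if, whatever her belief, a decision-maker who prefers it still does so after becoming more risk averse. They note that this relation is not transitive. We study how transitivity fails. Safety is transitive on every menu on which it is complete, but it has strict cycles, the shortest of length four. With finitely many states, its transitive closure is inclusion of payoff ranges, apart from an explicit exception for actions that pay only the extreme amounts, and chains of at most four comparisons generate the whole closure. On any compact metrizable state space, a continuous riskiness index defined on all actions can respect safety only if it depends on the best and worst payoffs alone. No finite list of first-order axioms describes the patterns of comparisons that finite menus can display. We apply the results to ratings of insurance policies and securities.

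***Keywords:*** Risk Aversion; Robust Comparisons; Transitivity; Riskiness Indices

***JEL Classifications:*** D0; D8

## 1 Introduction

Comparisons of *risk* invite chaining. If one contract is less risky than a second, and the second less risky than a third, we expect to have learned something about the first and the third. Every ladder of products and every numerical risk rating relies on this. For lotteries with a common mean the expectation is borne out: chaining elementary mean-preserving spreads leads to second-order stochastic dominance.

When beliefs are unknown or heterogeneous, the objects to compare are actions, that is, state-contingent payoffs. Pease and Whitmeyer (2023) propose a belief-free comparison. Action $a$ is *safer* than action $b$ if no increase in risk aversion, at any belief, overturns a preference for $a$ over $b$. They characterize the relation by state-by-state inequalities. They also observe that it is intransitive, and respond by passing to monotone decision problems and to refinements of the relation.

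That leaves the intransitivity itself unexamined. If we repeatedly replace an action by a safer one, where can we end up? Can we end up where we began? The answers determine which menus can be arranged from risky to safe, and which ratings of risk can agree with safety.

Our two main results answer these questions. Theorem 3.1 says that we can end up almost anywhere. A chain of safer actions cannot widen the range of payoffs, but it can reach every action whose range lies strictly inside the original one, in at most three steps. With finitely many states we identify the reachable actions exactly. Four steps always suffice, and with at least four states they are sometimes needed.

Theorem 3.2 says that we can end up where we began, even when every step is strict. In this three-state example, each action is strictly safer than the one before it:
$$(0,1,3)\to(0,3,2)\to(1,3,0)\to(3,2,0)\to(3,0,1)\to(2,0,3)\to(0,1,3).$$
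However, no strict cycle has fewer than four steps, and safety is transitive on any menu whose actions are pairwise comparable. No order on states or actions is needed.

We then ask which patterns of comparisons a finite menu can display. If no payoff recurs across states, the possible patterns are exactly the acyclic ones. Otherwise there are many more, including every pattern of strict comparisons between two groups of actions. Yet the ban on triangles is only the first of infinitely many restrictions, and no finite list of first-order axioms captures them all (Theorem 4.5).

**Applications:** Restricting attention to standard contracts does not make safety-based ratings more informative. A continuous rating of insurance policies that respects safety depends only on the premium and the worst-case cost. A continuous rating of securities that respects safety depends only on the payment in the best state.

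### 1.1 Related Work

The closest work is Pease and Whitmeyer (2023). Their Proposition 4.3 shows that safety totally orders the actions in a monotone decision problem, and their Appendix B obtains transitive refinements by ordering the states. Pease and Whitmeyer (2026) rank bids by safety in several auction formats. In each case transitivity is inherited from an order given in advance. Theorem 3.2 shows that comparability alone is enough. We know of no earlier description of the cycles or the transitive closure of safety.

Chaining simple comparisons of lotteries is the method of Rothschild and Stiglitz (1970). Jewitt (1987) and Bommier, Chassagnon, and Le Grand (2012) connect single-crossing distributions to comparative risk aversion. Aumann and Serrano (2008) and Foster and Hart (2009) construct riskiness indices for lotteries. Our conclusion about indices for actions is closer to the theory of choice under complete ignorance (Milnor, 1954; Arrow and Hurwicz, 1972). There, too, only extreme payoffs matter, but because of axioms on dominance and on relabeling and duplicating states.

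Our comparative statics use the standard argument of Milgrom and Shannon (1994). Quah and Strulovici (2012), Kartik, Lee, and Rappoport (2024), and Curello, Sinander, and Whitmeyer (2025) ask when single-crossing survives taking expectations. We ask whether the resulting pairwise comparisons fit together.

Finally, the question of which patterns occur follows McGarvey (1953). The construction for the acyclic case adapts that of Cohen, Elkind, and Lakhani (2019) for single-crossing elections. Impossibility results for finite axiomatization in measurement theory go back to Scott and Suppes (1958).

## 2 Model

The state space $\Theta$ is compact and metrizable and has at least two points. An *action* is a continuous function $a\colon\Theta\to\mathbb R$, paying $a_\theta$ in state $\theta$. Write $\underline a=\min_\theta a_\theta$ and $\bar a=\max_\theta a_\theta$. A *menu* is a set of actions none of which weakly dominates another.

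A decision-maker (DM) has a Borel belief $\mu$ and a continuous, strictly increasing utility $u$. She becomes more risk averse when $u$ is replaced by $\hat u=\phi\circ u$, with $\phi$ strictly increasing and concave.

**Definition 2.1.** Suppose neither of $a$ and $b$ weakly dominates the other. Then $a$ is *safer* than $b$, written $a\succeq_S b$, if for all $\mu$, $u$, and $\phi$,
$$\mathbb E_\mu u(a_\theta)\ge \mathbb E_\mu u(b_\theta)\quad\Longrightarrow\quad \mathbb E_\mu \hat u(a_\theta)\ge \mathbb E_\mu \hat u(b_\theta).$$

We set $a\succeq_S a$ and write $\succ_S$ for the strict part of $\succeq_S$. As in Pease and Whitmeyer (2023), distinct actions related by dominance are not compared. Risk attitude plays no role in the choice between them.

**Theorem 2.2** (Pease and Whitmeyer, 2023, Theorem 3.1). *Suppose neither of $a$ and $b$ weakly dominates the other. Then $a\succeq_S b$ if and only if $a_\theta\le b_{\theta'}$ and $b_\theta\le a_{\theta'}$ whenever $a_\theta>b_\theta$ and $a_{\theta'}<b_{\theta'}$.*

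### 2.1 Steps, Chains, and Cycles

We write $b\to a$, and call this a *step*, if $a\ne b$ and $a\succeq_S b$. The step is *strict* if $a\succ_S b$. A *chain* is a finite sequence of consecutive steps, and a *cycle* is a chain that ends where it starts. The exclusion of dominance applies only to consecutive members of a chain.

A step $b\to a$ *raises* the states in which $a_\theta>b_\theta$ and *cuts* those in which $a_\theta<b_\theta$. It always does both. Its *floor* and *ceiling* are
$$s=\inf\{a_\theta:\theta\text{ is cut}\},\qquad t=\sup\{a_\theta:\theta\text{ is raised}\}.$$
The floor may exceed the ceiling. By Theorem 2.2,
$$\begin{aligned}&\text{every raise starts at or below }s\text{ and ends at or below }t;\\&\text{every cut starts at or above }t\text{ and ends at or above }s.\end{aligned}\tag{1}$$
Conversely, a change of action is a step if it has a raise and a cut and satisfies (1) for some numbers $s$ and $t$.

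We use three consequences throughout.

* **Swaps.** Applying Theorem 2.2 in both directions shows that a step fails to be strict exactly when, for some $x<y$, every raise goes from $x$ to $y$ and every cut from $y$ to $x$. We call such a step a *swap*.
* **Pivots.** Suppose a change of action has a raise and a cut, all raises end at or below $r$, and all cuts end at or above $r$. Then it is a strict step. We say it has *pivot* $r$.
* **Symmetry.** If $b\to a$, then $-b\to-a$, with floor $-t$ and ceiling $-s$.

## 3 Main Results

**Theorem 3.1.** *Let $a$ and $b$ be distinct actions.*

1. *If a chain leads from $b$ to $a$, then $\underline b\le\underline a$ and $\bar a\le\bar b$. If both inequalities are strict, a chain of at most three strict steps leads from $b$ to $a$.*
2. *Let $\Theta$ be finite. A chain leads from $b$ to $a$ if and only if $\underline b\le\underline a$, $\bar a\le\bar b$, and one of the following holds:*
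   * *(a) some payoff of $a$ lies strictly between $\underline b$ and $\bar b$;*
   * *(b) each of $a$ and $b$ takes exactly the two values $\underline b$ and $\bar b$.*
3. *Let $\Theta$ be finite. If a chain leads from $b$ to $a$, then one with at most four steps does. For every $\Theta$ with at least four states, some pair requires four steps.*

*Proof.* See Appendix A.1. ∎

**Theorem 3.2.** *Every cycle of at most three steps consists of swaps. Consequently, $\succeq_S$ is transitive on every menu on which it is complete. There is a menu of four actions that forms a cycle of strict steps.*

The proof rests on two lemmas about cycles. Given a cycle, let $M$ be its largest ceiling and $m$ its smallest floor. Call a step *top* if its ceiling is $M$, *bottom* if its floor is $m$, and *double* if it is both.

**Lemma 3.3.** *In any cycle:*

1. *A state whose payoff changes at some step pays in $[m,M]$ throughout.*
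2. *Every cut in a top step starts at $M$, and every raise in a bottom step starts at $m$. In particular, a double step changes no payoff lying in $(m,M)$.*
3. *There are at least two top steps and at least two bottom steps.*

*Proof.* If a state's payoff changes, its highest value around the cycle is reached by a raise and its lowest by a cut. This gives part 1, and part 2 follows from (1). A top step cuts some state from $M$. Another step must raise that state back to $M$, and is therefore top. Bottom steps are symmetric. ∎

Call a finite sequence *regular* if it is constant, strictly increasing, or strictly decreasing.

**Lemma 3.4.** *Suppose a cycle consists of steps $1,\dots,k$, where $k\ge2$, followed by one closing step. If the floors $s_1,\dots,s_k$ and the ceilings $t_1,\dots,t_k$ are both regular, then every step of the cycle is a swap.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 3.2.* The steps of a two-step cycle are not strict, so they are swaps. Every sequence of length two is regular, so Lemma 3.4 covers three-step cycles.

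Now let $a,b,c$ be distinct and pairwise comparable, with $a\succeq_S b\succeq_S c$. If $a\not\succeq_S c$, then $c\succ_S a$. The three-step cycle $c\to b\to a\to c$ then contains a strict step, which is impossible.

Finally, consider
$$(1,3,1,0)\to(3,2,2,0)\to(3,1,0,1)\to(2,3,0,2)\to(1,3,1,0).$$
The first and third changes satisfy (1) with $(s,t)=(2,3)$, and the second and fourth with $(s,t)=(0,1)$. None is a swap, and none of the four actions dominates another. ∎

### 3.1 Intuition

Safety restricts where raises and cuts lie, but does not require them to balance. A small cut in the best state can accompany large raises elsewhere. A raise from a very low payoff can accompany large cuts elsewhere. One step of each kind erases the shape of the original action. For example,
$$(0,3,3,7)\to(1,6,6,6)\to(5,2,5,2).$$
To a DM who believes that only the two middle states are possible, this chain turns a sure payment into a gamble.

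Returning to the starting point is harder, because the range of payoffs can never widen. A cycle must therefore hand its highest payoff from one state to another and later hand it back. That takes two steps, and the same is true of the lowest payoff. With only three steps, one of them would have to do both jobs. Such a step freezes every intermediate payoff, and the other two steps cannot then complete a strict cycle.

## 4 Further Results

### 4.1 Comparative Statics in Menus

Say that a menu *admits monotone comparative statics* if it has a linear order with the following property. For every belief, utility, and finite submenu, an increase in risk aversion raises the set of optimal actions in the strong set order. That is, if $a$ is optimal under $u$ and $b$ under $\hat u$, then the higher of the two is optimal under $\hat u$ and the lower under $u$.

**Corollary 4.1.** *A menu admits monotone comparative statics if and only if every two of its actions are comparable by safety.*

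*Proof.* For necessity, apply the property to two-action submenus: the higher action is safer.

For sufficiency, Theorem 3.2 makes $\succeq_S$ a weak order. Break its ties to obtain a linear order with safer actions higher. Let $a$ be above $b$. A weak preference for $a$ survives an increase in risk aversion by definition. So does a strict preference. To see this, mix the belief with a little mass on a state in which $b$ pays more, keeping $a$ preferred under $u$. Then $a$ is weakly preferred under $\hat u$ at the mixture, and hence strictly preferred at the original belief.

Thus, if $a$ is optimal under $u$ and $b$ under $\hat u$, the DM is indifferent between them under both utilities. ∎

### 4.2 Riskiness Indices

A real-valued index $I$ on a set of actions *respects safety* if $I(a)\le I(b)$ whenever $a\succeq_S b$. The index may use any auxiliary information, such as a reference belief. Continuity refers to the supremum norm.

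**Corollary 4.2.** *A continuous index on the set of all actions respects safety if and only if $I(a)=g(\underline a,\bar a)$ for some $g$ that is nonincreasing in its first argument and nondecreasing in its second.*

*Proof.* Sufficiency follows from Theorem 3.1(1). For necessity, it is enough to show that $I(a)\le I(b)$ whenever $[\underline a,\bar a]\subseteq[\underline b,\bar b]$. If $b$ is constant, then $a=b$. Otherwise, for $\varepsilon\in(0,1)$, the range of
$$a^\varepsilon=(1-\varepsilon)a+\varepsilon(\underline b+\bar b)/2\tag{2}$$
lies strictly inside that of $b$. A chain leads from $b$ to $a^\varepsilon$, so $I(a^\varepsilon)\le I(b)$. Let $\varepsilon\to0$. ∎

If the index is also positively homogeneous of degree one and unchanged by adding a constant, it is a nonnegative multiple of $\bar a-\underline a$.

### 4.3 Patterns of Comparisons

The *safety graph* of a finite menu has the actions as vertices and the steps as arcs. We call a finite directed graph a safety graph if it arises in this way, up to relabeling, on some state space. A menu $A$ is *tie-free* if $a_\theta\ne b_{\theta'}$ for all $a,b\in A$ and all $\theta\ne\theta'$.

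**Proposition 4.3.** *A finite directed graph is the safety graph of a tie-free menu if and only if it has no directed cycle.*

*Proof.* See Appendix A.3. ∎

Cycles therefore need ties. Ties are natural when payoffs come from a small set of prizes, and three prizes already allow a great many cycles.

Call a step *proper* if, over the states whose payoffs it changes, it strictly increases the infimum or strictly decreases the supremum. Comparing extremes only where two actions differ is the idea behind the "discrimin" order of Dubois, Fargier, and Prade (1996). Swaps are not proper, so proper steps are strict.

**Proposition 4.4.** *Let $G$ be a finite directed graph.*

1. *Actions can be assigned to the vertices of $G$ so that every arc is a proper step if and only if the arcs can be colored red and blue so that every directed cycle has at least two arcs of each color.*
2. *If $G$ is obtained by giving each edge of a bipartite graph one direction, then $G$ is a safety graph.*

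*In both parts, finitely many states and payoffs in $\{0,1,2\}$ suffice.*

*Proof.* See Appendix A.4. ∎

### 4.4 No Finite Axiomatization

One might now guess that the ban on triangles is the only restriction on strict comparisons, or that a few more rules would complete the list. Both guesses are wrong. By a *first-order axiom* we mean a sentence built from the arc relation, equality, logical connectives, and quantifiers over vertices. Completeness and transitivity are examples.

**Theorem 4.5.**

1. *For every $n$ there is a finite directed graph with no directed cycle of length at most $n$ whose arcs cannot all be made strict steps by any assignment of actions to its vertices, on any state space.*
2. *No finite set of first-order axioms characterizes the safety graphs among finite directed graphs.*

*Proof.* See Appendix A.5. ∎

By Proposition 4.3, every $n$-vertex part of the graph in part 1 is a safety graph. A list of safety claims can thus be inconsistent even though the claims about any $n$ actions are consistent.

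## 5 Applications

Corollary 4.2 concerns indices defined on all actions, whereas a rating usually needs to cover only one class of contracts. We consider the two classes studied by Pease and Whitmeyer (2023). Let $\mathcal L$ be the set of nondecreasing, 1-Lipschitz functions on $\Theta=[0,1]$.

**Lemma 5.1.** *Let $a,b\in\mathcal L$, with $a>b$ on some interval $(0,\delta)$ and $a_1<b_1$. Then $b\to c\to a$ for some $c\in\mathcal L$ with $c_0=(a_0+b_0)/2$.*

*Proof.* Let $\theta_1\le\theta_2$ be the first and last points of $(0,1)$ at which $a$ and $b$ agree. Put $c=\max\{a,b\}$ on $[\theta_1,\theta_2]$ and $c=(a+b)/2$ elsewhere. The pieces agree where they meet, so $c\in\mathcal L$.

Passing from $b$ to $c$ raises only states below $\theta_2$ and cuts only states above it. Passing from $c$ to $a$ does the same around $\theta_1$. Both changes raise $(0,\theta_1)$ and cut $(\theta_2,1]$. They are therefore steps, with pivots $c_{\theta_2}$ and $a_{\theta_1}$. ∎

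### 5.1 Insurance

Let $\theta\in[0,1]$ be a loss. A *policy* is a nondecreasing net transfer $\iota$ such that the buyer's payoff $\iota(\theta)-\theta$ is nonincreasing. Its *premium* is $-\iota(0)$, and its *worst-case cost*, including the premium, is $1-\iota(1)$.

**Proposition 5.2.** *A continuous index on policies respects safety if and only if it rates one policy as no riskier than another whenever the first has a weakly higher premium and a weakly lower worst-case cost. In particular, such an index depends on those two numbers alone.*

*Proof.* After reversing the state, the payoffs of policies are exactly $\mathcal L$, and the stated condition is inclusion of ranges. Repeat the proof of Corollary 4.2. The action (2) lies in $\mathcal L$, and Lemma 5.1 supplies a chain within $\mathcal L$. ∎

Given the premium and the worst-case cost, the rating cannot depend on how coverage is divided among deductibles, coinsurance, and limits.

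### 5.2 Securities

Let $\theta\in[0,1]$ be a cash flow. A *security* is a payment $S$ with $0\le S(\theta)\le\theta$ such that $S(\theta)$ and $\theta-S(\theta)$ are nondecreasing. Equivalently, $S\in\mathcal L$ and $S(0)=0$. Pease and Whitmeyer show that safety on this class is single-crossing of payments, which is closely related to the steepness comparison of DeMarzo, Kremer, and Skrzypacz (2005).

**Proposition 5.3.** *A continuous index on securities respects safety if and only if it is a nondecreasing function of $S(1)$.*

*Proof.* Sufficiency follows from Theorem 3.1(1). For necessity, let $a$ and $b$ be securities with $a_1\le b_1$. If $b_1=0$, they are equal. Otherwise define the securities
$$a^\varepsilon_\theta=\max\big\{(1-\varepsilon)a_\theta,\ \min\{\theta,\varepsilon\}\big\},\qquad b^\varepsilon=(1-\varepsilon/2)\,b.$$
On $(0,\varepsilon)$ we have $a^\varepsilon_\theta=\theta>b^\varepsilon_\theta$. For small $\varepsilon$ we also have $a^\varepsilon_1<b^\varepsilon_1$. Lemma 5.1 gives a chain of securities from $b^\varepsilon$ to $a^\varepsilon$, so $I(a^\varepsilon)\le I(b^\varepsilon)$. Letting $\varepsilon\to0$ gives $I(a)\le I(b)$. ∎

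## 6 Discussion

Safety works well as a test applied directly to each pair of actions. If every pair in a menu passes, the comparisons form a weak order, and that order governs the response to risk aversion at every belief.

It works poorly as a basis for inference along chains or for a general rating. A few steps discard almost everything except the range of payoffs. A continuous rating that responds to anything more must contradict some safety comparison or be confined to a smaller domain, and the standard classes of insurance policies and securities are already too large.

Two questions remain open here. On infinite state spaces, Theorem 3.1 does not decide reachability when the two ranges share an endpoint. We also have no combinatorial description of all safety graphs. Propositions 4.3 and 4.4 give exact criteria for tie-free menus and for proper steps, while Theorem 4.5 shows that a general description cannot consist of finitely many first-order axioms.

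## A Omitted Proofs

### A.1 Theorem 3.1 Proof

**Part 1.** By Theorem 2.2, every raise ends at or below some old payoff, and every cut ends at or above some old payoff. Hence no step widens the range.

Suppose now that $\underline b<\underline a$ and $\bar a<\bar b$. Fix $p\in(\bar a,\bar b)$, and let $L=\{\theta:b_\theta<\underline a\}$. This set is open and nonempty.

First suppose that $L$ contains an isolated point $\theta_0$ of $\Theta$. Let $c$ pay an amount in $(b_{\theta_0},\underline a)$ at $\theta_0$ and $p$ elsewhere. Then $b\to c$ with pivot $p$: the state $\theta_0$ is raised and a maximizer of $b$ is cut. Passing from $c$ to $a$ raises $\theta_0$ and cuts every other state, and (1) holds with $(s,t)=(\underline a,p)$. This step is strict, because its raise ends below $p$ and its cuts start at $p$.

Otherwise $L$ has at least two points. There are then a number $r$ and disjoint nonempty open sets $N,N'\subseteq L$ with $a\le r$ on $N$ and $a\ge r$ on $N'$. Indeed, if $a$ is constant on $L$, any two disjoint nonempty open subsets will do. If it is not, take $r$ strictly between two of its values on $L$.

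Fix $\theta_0\in N$. Choose a continuous $f\colon\Theta\to[0,1)$ that vanishes off $N$, with $f(\theta_0)$ so close to $1$ that
$$c=fb+(1-f)p$$
satisfies $c_{\theta_0}<\underline a$. Choose $q\in(c_{\theta_0},\underline a)$ and a nonzero continuous $g\colon\Theta\to[0,p-\bar a)$ that vanishes off $N'$. Put
$$d=\min\{\max\{c,q\},\ a+g\}.$$
Then $b\to c\to d\to a$ is a chain of strict steps:

* The first change moves every payoff toward $p$ without passing it. It raises $\theta_0$ and cuts a maximizer of $b$, so it has pivot $p$.
* The second raises to $q$ every state with $c_\theta<q$, including $\theta_0$. In all other states $q\le d_\theta\le c_\theta$. Off $N$ we have $d=a+g<p=c$, so a cut occurs. The pivot is $q$.
* For the third, $d\le a$ on $N$, strictly at $\theta_0$, and $d=a+g$ off $N$. Raises occur, all in $N$, and cuts occur, all in $N'$. The pivot is $r$.

**Part 2, necessity.** Call a payoff *interior* if it lies in $(\underline b,\bar b)$. Along a chain from $b$, all payoffs lie in $[\underline b,\bar b]$.

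If an action in the chain has an interior payoff, so does the next one. For if that payoff is raised to $\bar b$, any cut ends at or above its old value and below $\bar b$, hence in the interior. The case in which it is cut to $\underline b$ is symmetric.

Thus, if $a$ has no interior payoff, neither does $b$. The last step has a raise, which must end at $\bar b$, and a cut, which must end at $\underline b$. So (b) holds.

**Part 2, sufficiency, and the bound in part 3.** Suppose (b) holds. Let $T_a$ and $T_b$ be the sets on which $a$ and $b$ pay $\bar b$. Both are nonempty proper subsets of $\Theta$. If they are not nested, $b\to a$ is a swap. If they are nested, the complement of the larger one is nested with neither. Passing through the action that pays $\bar b$ on that complement and $\underline b$ elsewhere gives two swaps.

Suppose (a) holds, with $a_k$ interior, and take $l\ne k$. Either $a_l<\bar b$ or $a_l>\underline b$, and by symmetry we may assume the former. Choose $h<\bar b$ greater than every payoff of $a$ or $b$ that is below $\bar b$. For $i\ne j$, let $e^{ij}$ pay $\underline b$ in state $i$, $h$ in state $j$, and $\bar b$ elsewhere.

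* *One step leads from $b$ to some $e^{ij}$.* Take $i,j$ with $b_i=\underline b$ and $b_j=\bar b$. If $b_\theta<\bar b$ for some $\theta\ne i$, then $b\to e^{ij}$, by (1) with $(s,t)=(h,\bar b)$. Otherwise $b\to e^{ji}$, by (1) with $(s,t)=(\underline b,h)$.
* *At most two swaps lead from there to $e^{kl}$.* Exchange the payoffs of two states to bring $\underline b$ to state $k$, and then do the same to bring $h$ to state $l$.
* *One step leads from $e^{kl}$ to $a$.* Only state $k$ is raised, state $l$ is cut, and (1) holds with $(s,t)=(\underline b,h)$.

**Part 3, sharpness.** Let $b=(0,2,2,4)$ and $a=(0,1,3,4)$, with any further states paying $2$ under both. A chain leads from $b$ to $a$ by part 2. Suppose one has at most three steps. Close it into a cycle with the step $a\to b$, whose floor and ceiling both equal $2$.

Since state 3 reaches the payoff $3$, some step has a ceiling above $2$. The first such step cuts a payoff above $2$, and only state 4 can then have one. So state 4 changes, and Lemma 3.3 gives $M=4$. Symmetrically, $m=0$. The chain therefore contains two top steps and two bottom steps, and hence a double step.

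*Case 1: exactly one step, $X$, is double.* The other two are a top step $U$ and a bottom step $V$. Step $U$ cuts some state from $4$ to a positive payoff. That state can return to $4$ only at $X$, where raises start at $0$. Before then it can fall to $0$ only at $V$. So the cyclic order is $U,V,X$. The symmetric argument, applied to a state raised by $V$, gives the cyclic order $V,U,X$. These orders are incompatible.

*Case 2: at least two steps are double.* Double steps change no payoff in $(0,4)$, so the chain has exactly one step $Z$ that is not double. Before $Z$, every state other than 1 and 4 pays $2$. Just after $Z$, states 1 and 4 pay $0$ or $4$, since otherwise they could not reach their final values.

By symmetry, assume that $Z$ is not a bottom step. Its cuts then end in $(0,4)$, so they are not in states 1 and 4, and they start at $2$. The ceiling of $Z$ is therefore at most $2$. State 3 pays an amount in $(0,2]$ after $Z$ and for the rest of the chain, contradicting $a_3=3$. ∎

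### A.2 Lemma 3.4 Proof

Denote the closing step by $*$. We first record a fact.

> **(F)** If a cycle has exactly two top steps, $e$ and $f$, and $f$ immediately follows $e$, then $s_e\le s_f$. If it has exactly two bottom steps, $e$ and $f$, and $f$ immediately follows $e$, then $t_e\ge t_f$.

Indeed, a state cut at the top step $e$ starts at $M$, so it must be raised at $f$. Its payoff between the two steps is at least $s_e$ and at most $s_f$. The second statement is symmetric.

*Case 1: both sequences are constant.* By Lemma 3.3(3), steps $1,\dots,k$ are all double. Any state they change therefore starts the cycle at $m$ or $M$. Step $*$ restores the starting payoffs, so its raises end at $M$ and its cuts end at $m$. It too is double.

No step can now change a payoff in $(m,M)$. As every state returns to its earlier payoffs, no step can move a state into $(m,M)$ either. Every step is thus a swap between $m$ and $M$.

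We show that the other cases are impossible. By symmetry, assume that the ceilings are strictly monotone. By Lemma 3.3(3), the top steps are exactly $*$ and $j$, where $j=k$ if the ceilings increase and $j=1$ if they decrease.

*Case 2: the floors are constant.* Then $s_1=\dots=s_k=m$. Let $i\in\{1,k\}$ be the step with the lowest ceiling among $1,\dots,k$. It raises some state from $m$ to a payoff $p\le t_i<M$. None of the other steps among $1,\dots,k$ can change a payoff equal to $p$, because their raises start at $m$ and their cuts start above $t_i$.

If the ceilings increase, then $i=1$, and step $*$ must cut this state from $p$ to $m$. But its cuts start at $M$.

If the ceilings decrease, then (F) gives $s_*\le s_1=m$. So $*$ is double and does not change $p$ either. The state never returns to $m$, a contradiction.

*Case 3: the floors are strictly monotone.* The bottom steps are exactly $*$ and some $j'\in\{1,k\}$.

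If $j=k$ and $j'=1$, then (F) gives $s_k\le s_*=m$, although $k$ is not a bottom step. If $j=1$ and $j'=k$, then (F) gives $t_k\ge t_*=M$, although $k$ is not a top step.

Hence $j=j'$. Steps $j$ and $*$ are double, and the remaining $k-1\ge1$ steps are neither top nor bottom. Let $i$ be the remaining step with the highest ceiling. It cuts some state from a payoff $p\ge t_i$ into $(m,M)$. That state then stays in $(m,M)$: the double steps do not change it, and the remaining steps cannot take it to $m$ or $M$.

To return to $p$, the state must be raised to at least $t_i$ by a remaining step other than $i$. Any such step has a ceiling below $t_i$, a contradiction. ∎

### A.3 Proposition 4.3 Proof

$(\Rightarrow)$ By the proof of Lemma 3.3, some step of any cycle raises a state to $M$. The same step cuts a different state from $M$. So a menu containing a cycle is not tie-free.

$(\Leftarrow)$ Following Cohen, Elkind, and Lakhani (2019), we let every pair of actions cross once and then add extra crossings for the pairs that must be incomparable.

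Label the vertices $1,\dots,N$ so that every arc leads to a lower label. Let $z_i=2^{i+2}$. The midpoints $y_{ij}=(z_i+z_j)/2$, for $i<j$, are distinct multiples of $4$.

Form a list $x_1,\dots,x_K$ as follows. Begin with $0$. Go through the nonadjacent pairs in increasing order of $y_{ij}$, appending $y_{ij}+1$ and then $y_{ij}-1$ for each. End with $z_N$. On $\Theta=\{1,\dots,K\}$, define
$$a^i_\theta=C\theta-(x_\theta-z_i)^2,\qquad\text{where } C>z_N^2.$$

Every payoff in a later state exceeds every payoff in an earlier one. So there are no ties across states, and by Theorem 2.2 a change with both raises and cuts is a step exactly when every raised state precedes every cut state.

For $i<j$, the difference $a^i_\theta-a^j_\theta$ has the sign of $y_{ij}-x_\theta$. It starts positive and ends negative, so neither action dominates the other. It changes sign once if $i$ and $j$ are adjacent and three times otherwise. In the first case $a^j\to a^i$ is a strict step, and in the second the two actions are incomparable. ∎

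### A.4 Proposition 4.4 Proof

**Part 1, necessity.** Color an arc red if its step increases the infimum over the states it changes, and blue otherwise. Consider a directed cycle and apply Lemma 3.3. In a top step, the supremum over the changed states is $M$ both before and after. Being proper, the step is red. In a bottom step, the infimum is $m$ both before and after, so the step is blue. There are at least two steps of each kind.

**Part 1, sufficiency.** For each vertex $w$, create a *low* state and a *high* state. Allow paths of length zero, and let the action $a^v$ pay

* $1$ in the low state of $w$ if a red path leads from $w$ to $v$, and $0$ otherwise;
* $1$ in the high state of $w$ if a blue path leads from $w$ to $v$, and $2$ otherwise.

Consider a red arc from $v$ to $v'$. No path of a single color leads from $v'$ to $v$, since it would complete a cycle with at most one arc of some color. Passing from $a^v$ to $a^{v'}$ therefore raises the low state of $v'$ and cuts its high state. It cuts no low state, because every red path to $v$ extends to $v'$.

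All cuts thus go from $2$ to $1$, and (1) holds with $(s,t)=(1,2)$. The lowest payoff over the changed states rises from $0$ to $1$, so the step is proper. Blue arcs are symmetric, with $(s,t)=(0,1)$.

**Part 2.** Let the two sides be $X$ and $Y$. Color the arcs from $X$ to $Y$ red and the others blue. Directed cycles alternate in color and have length at least four, so the construction above makes every arc a strict step.

A path of a single color has at most one arc. Hence, if distinct vertices $v$ and $v'$ are not adjacent, passing from $a^v$ to $a^{v'}$ cuts the low state of $v$ from $1$ to $0$ and raises its high state from $1$ to $2$. Neither action dominates the other, and by Theorem 2.2 the change is not a step. The actions therefore form a menu whose safety graph is $G$. ∎

### A.5 Theorem 4.5 Proof

We use two published results.

* **Erdős (1959).** There are finite graphs whose chromatic number and shortest cycle length both exceed any given bounds.
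* **Hanf locality** (Fagin, Stockmeyer, and Vardi, 1995; Libkin, 2004, Chapter 4). The *$r$-neighborhood* of a vertex is the directed subgraph induced by the vertices within distance $r$ of it, with the center marked. Distance ignores directions. For every first-order sentence there is an $r$ such that two finite directed graphs agree on the sentence whenever some bijection between their vertices preserves the isomorphism types of $r$-neighborhoods.

**The construction.** Fix an odd $k\ge3$. Let $H$ be a finite graph with no cycle of length at most $k^2$ and with chromatic number above $2^{(k-1)^9}$. Orient its edges acyclically. For every directed path of $k$ arcs, add a *return arc* from its last vertex to its first. Call the resulting directed graph $G_k$.

*Claim 1. $G_k$ has no directed cycle of length at most $k$. Ignoring directions, it has no closed walk of odd length at most $k$.*

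Take a closed walk of length at most $k$, and replace each return arc by the path that defines it. The result is a closed walk in $H$ of length at most $k^2$. Its edges form a forest, so it traverses each edge equally often in the two directions, and its length is even. Each arc of the original walk contributed an odd number of edges, so the original length is even too.

If the original walk is a directed cycle with $p$ arcs of $H$ and $q$ return arcs, the same balance gives $p=kq$. Its length is then $(k+1)q$, which cannot lie between $1$ and $k$.

*Claim 2. No assignment of actions makes every arc of $G_k$ a strict step.*

Suppose one does, so that each arc has a floor and a ceiling. We find a directed path of $k$ arcs in $H$ along which both are regular. The argument combines the standard longest-path coloring with the passage from arc colorings to vertex colorings in Harner and Entringer (1972).

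Give each pair of consecutive arcs of $H$ a *type* $\tau\in\{<,=,>\}^2$, recording how their floors compare and how their ceilings compare. For an arc $e$, let $\ell_\tau(e)$ be the largest number of arcs in a directed path of $H$ that ends with $e$ and whose consecutive pairs all have type $\tau$. If there is no path of the kind we seek, the vector $\ell(e)=(\ell_\tau(e))_\tau$ lies in $\{1,\dots,k-1\}^9$.

If $f$ follows $e$ with type $\tau$, then $\ell_\tau(f)>\ell_\tau(e)$, so $\ell(f)\ne\ell(e)$. Color each vertex by the set of vectors $\ell(e)$ of the arcs of $H$ entering it. For an arc $f$ from $v$ to $w$, the vector $\ell(f)$ belongs to the color of $w$ but not to that of $v$. Adjacent vertices thus have different colors, and at most $2^{(k-1)^9}$ colors are used. This contradicts the choice of $H$.

So the path exists. Together with its return arc, it forms a cycle of strict steps that satisfies the hypothesis of Lemma 3.4, which is impossible.

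**Part 1.** Take an odd $k\ge\max\{n,3\}$ and apply Claims 1 and 2.

**Part 2.** Suppose a finite set of axioms characterizes the safety graphs. Let $r$ be the locality radius of their conjunction, and take an odd $k\ge\max\{2r+1,3\}$. Define two directed graphs on the pairs $(v,i)$, where $v$ is a vertex of $G_k$ and $i\in\mathbb Z/2\mathbb Z$. For each arc $v\to w$ of $G_k$ and each $i$,

* $P$ has the arc $(v,i)\to(w,i)$;
* $Q$ has the arc $(v,i)\to(w,i+1)$.

By Claim 1, neither graph has a loop or a pair of opposite arcs. If $P$ were a safety graph, all its steps would therefore be strict. But $P$ consists of two copies of $G_k$, so Claim 2 rules this out. The graph $Q$ is bipartite, so it is a safety graph by Proposition 4.4.

Let $d$ denote distance in $G_k$, and fix $(v,i)$. By Claim 1, every walk of length at most $r$ from $v$ to $w$ has the parity of $d(v,w)$. By the same claim, adjacent vertices within distance $r$ of $v$ have distances from $v$ of opposite parity. Hence
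$$w\mapsto\big(w,\ i+d(v,w)\big)$$
is an isomorphism from the $r$-neighborhood of $v$ in $G_k$ onto that of $(v,i)$ in $Q$. The $r$-neighborhood of $(v,i)$ in $P$ is also a copy of that of $v$ in $G_k$.

By Hanf locality, $P$ satisfies the axioms if and only if $Q$ does. Since $Q$ is a safety graph and $P$ is not, this is a contradiction. ∎
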